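# On Recovering a Nonlinear System from Its Differential Energy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental observability function of a nonlinear system is known to determine the differential one. We ask about the converse, with neither the vector field nor the output map given. For systems with $n$ states, $p$ outputs, and an exponentially stable equilibrium with observable linearization, the answer changes exactly at $p=n(n-1)/2$. Below this threshold, the differential observability function of a generic smooth system determines it among all smooth systems with $p$ outputs, up to the unit of time and an orthogonal change of outputs. It therefore determines the incremental function. This holds near the equilibrium, and on the whole domain of attraction for analytic systems. From the threshold on, every analytic Riemannian metric is locally the differential observability Gramian of infinitely many systems with different incremental functions and any prescribed compatible linearization. A parallel dichotomy holds for differential controllability functions that are given by an optimal state feedback.

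## I. Introduction

Balanced truncation ranks the states of a system by two Gramians. For a linear system, one Gramian alone says nothing about the dynamics, since a change of coordinates turns any positive definite Gramian into the identity. In differential balancing [4], the Gramian depends on the state. It is then a Riemannian metric, which in general cannot be made constant. It is natural to ask how much of the system this metric remembers.

The question is prompted by Kawano, Besselink, and Scherpen [1]. They recover the differential observability function from the incremental one as a limit, whereas in the other direction they obtain only an upper bound. This suggests that information is lost in passing to the differential function. We show that, for generic systems with few outputs, none is lost.

*Literature Review.* Standard, incremental, and differential energy functions are developed in [2], [3], and [4], respectively. The associated Lyapunov and Riccati equations are studied in [1], [5], [6]. In these works the system is known and the energy function is sought. Uniqueness theorems of realization theory [7] start from the input-output behavior. We are not aware of earlier work that starts from a differential energy function.

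The closest results belong to the theory of isometric immersions: the local existence theorem of Janet and Cartan [8], [9], and the rigidity theorems in low codimension of Allendoerfer [10] and of Berger, Bryant, and Griffiths [11]. There the metric is the pullback of a Euclidean metric by one unknown map. Here it is an integral of such pullbacks along an unknown flow, which must also be recovered. For a constant metric, the Lyapunov equation becomes the von Kármán, or Monge–Ampère, system [13].

We borrow four tools: the linearization of Nash [12], the symbol used in [11], the observation of Connelly [14] that two preimages of a smooth point send tangent vectors into the same space, and the induction of Janet [8].

*Contribution.* The systems considered have an exponentially stable equilibrium with observable linearization.

- If $p<n(n-1)/2$, the differential observability function of a generic system determines its vector field and output map, up to the unit of time and an orthogonal change of outputs, among systems with $p$ outputs. This covers single-output systems of every order $n\ge3$. The result is local for smooth systems and holds on the domain of attraction for analytic ones.
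- If $p\ge n(n-1)/2$, every analytic metric is locally a differential Gramian, and no analytic system, nor its incremental function, is locally determined by it.
- Under the feedback equations of [1], the differential controllability function determines a generic control system when the number of inputs is below the same threshold, and locally fails to do so otherwise.

*Organization.* Section II fixes the setting. Sections III and IV treat observability and controllability. Section V exhibits exceptional systems, and Section VI concludes. The main proofs are in the Appendix.

*Notation.* Smooth means $C^\infty$, and a domain is an open connected set. We write $\partial h$ for a Jacobian matrix, $d\phi$ for a column gradient, $a\odot b:=ab^\top+ba^\top$, and $s:=n(n+1)/2$. The space of polynomials of degree at most $r$ in $n$ variables is $P_r$. We set $N_r:=\dim P_r$ and $M_r:=N_r-N_{r-1}$.

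## II. Preliminaries

Consider
$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^p, \tag{1}$$
with flow $\varphi(t,x)$. We call $(f,h)$ *admissible* if it is smooth on a neighborhood of the origin, $f(0)=0$, $h(0)=0$, $A:=\partial f(0)$ is Hurwitz, and $(C,A)$ is observable for $C:=\partial h(0)$. Let $W$ be the domain of attraction of the origin.

Following [1], the incremental and differential observability functions are
$$E_{i\mathcal O}(x,x')=\frac12\int_0^\infty|h(\varphi(t,x))-h(\varphi(t,x'))|^2dt,$$
$$E_{d\mathcal O}(x,\delta x)=\frac12\int_0^\infty\Big|\frac{\partial h(\varphi(t,x))}{\partial x}\delta x\Big|^2dt=:\frac12\,\delta x^\top Q(x)\,\delta x .$$
All derivatives of $\varphi$ in $x$ decay exponentially, locally uniformly on $W$. Hence the *Gramian* $Q$ is smooth on $W$, and analytic if $(f,h)$ is. It is positive definite and solves
$$\mathcal L(Q,f,h):=L_fQ+\partial^\top h\,\partial h=0, \tag{2}$$
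where $L_fQ:=\sum_i f_i\,\partial_iQ+Q\,\partial f+\partial^\top f\,Q$. Integration along trajectories shows that it is the only smooth solution near the origin.

The operator $L_{Ax}$ is invertible on homogeneous symmetric matrices of degree $d$, since its eigenvalues are sums of $d+2$ eigenvalues of $A$. By (2), each Taylor coefficient of $Q$ at the origin is therefore a rational function of finitely many Taylor coefficients of $(f,h)$. Its denominator does not vanish when $A$ is Hurwitz.

For $c>0$ and an orthogonal $U$, the systems $(f,h)$ and $(cf,\sqrt c\,Uh)$ have the same $E_{d\mathcal O}$ and the same $E_{i\mathcal O}$. We call them *equivalent*.

## III. Recovery from the Differential Observability Function

### A. Few Outputs

The first theorem says that equivalence is generically the only ambiguity. The competing system is not required to be generic or stable, or to have an equilibrium.

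**Theorem III.1.** Let $n\ge3$ and $1\le p<n(n-1)/2$. There exist an integer $\ell$ and a nonzero polynomial $\Pi$ in the Taylor coefficients of $(f,h)$ at the origin, of orders $1,\dots,\ell$, with the following property. Suppose that $(f,h)$ is admissible, has Gramian $Q$, and satisfies $\Pi\ne0$. Then there is a neighborhood $W_0\subset W$ of the origin such that, whenever

1) $V\subset W_0$ is a domain, and
2) smooth maps $\tilde f:V\to\mathbb R^n$ and $\tilde h:V\to\mathbb R^p$ satisfy $\mathcal L(Q,\tilde f,\tilde h)=0$,

we have
$$\tilde f=cf,\qquad \tilde h=\sqrt c\,Uh+b\qquad\text{on }V$$
for a constant $c\ge0$, an orthogonal $U$, and $b\in\mathbb R^p$. If $(f,h)$ is analytic, one can take $W_0=W$.

*Proof.* See Appendix A. ∎

An admissible system with $\Pi\neq0$ is called *generic*. The condition holds on an open dense set of full measure of admissible $\ell$-jets. We obtain the converse of [1, Theorem III.4].

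**Corollary III.2.** Let $n,p$ be as in Theorem III.1, let $(f,h)$ be generic, and let $(\tilde f,\tilde h)$ be admissible with $p$ outputs. If their differential observability functions agree for $x$ near the origin, then near the origin the systems are equivalent and $\tilde E_{i\mathcal O}=E_{i\mathcal O}$. If $(f,h)$ is analytic and the differential functions agree on $W$, these conclusions hold on $W$.

*Proof.* Theorem III.1 applies by (2). Admissibility gives $c>0$ and $b=0$. ∎

**Remark III.3.** Equation (2) is invariant under changes of coordinates. Thus, the isometry class of a generic Gramian near the origin determines the system up to coordinates and equivalence. In particular, it determines the eigenvalues of $A$ up to a common positive factor.

Competitors with fewer outputs are covered by appending zeros. One additional output cannot be allowed: replacing $h_1$ by $(\sin h_1,1-\cos h_1)$ preserves $E_{d\mathcal O}$ and lowers $E_{i\mathcal O}$. ◁

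### B. Many Outputs

The bound on $p$ is sharp. Beyond it, uniqueness fails for every analytic system.

**Theorem III.4.** Let $n\ge1$ and $p\ge\max\{1,n(n-1)/2\}$. Suppose that

1) $Q$ is an analytic, symmetric, positive definite matrix function near the origin;
2) $A$ is Hurwitz, $C\in\mathbb R^{p\times n}$, and $Q(0)A+A^\top Q(0)=-C^\top C$.

Then there are admissible analytic systems $(f^\theta,h^\theta)$, $\theta\in\mathbb R$, each defined near the origin, with linearization $(A,C)$ and Gramian $Q$. No three of them have the same germ of $E_{i\mathcal O}(\cdot,0)$ at the origin.

*Proof.* See Appendix B. ∎

Every observable pair with Hurwitz $A$ satisfies item 2) after a linear change of coordinates. In this range, therefore, the Gramian places no restriction on the linearization up to similarity.

## IV. Recovery from the Differential Controllability Function

Consider $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$. The feedback equations of [1] for a symmetric $R(x)$ and a feedback $k(x)$ are
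$$L_FR=\partial^\top k\,\partial k,\qquad \partial k=g^\top R,\qquad F:=f+gk. \tag{3}$$
By [1, Theorem IV.5], if (3) holds on a domain that is backward complete for $F$, and the variational solutions of $\dot x=F(x)$ tend to zero in backward time, then
$$E_{d\mathcal C}(x,u,\delta x)=\tfrac12\,\delta x^\top R(x)\,\delta x .$$
Here $E_{d\mathcal C}$ is the least energy of a variational input steering zero to $\delta x$, and the nominal input is $u=k(x)$ along the closed-loop past of $x$.

We consider solutions of (3) for which $(-F,k)$ is admissible. The first equation then says that $R$ is the Gramian of $(-F,k)$. Conversely, every admissible pair $(-F,k)$ gives exactly one solution, through
$$g=R^{-1}\partial^\top k,\qquad f=F-gk. \tag{4}$$
These pairs thus parametrize the control systems under consideration.

**Corollary IV.1.** Let $n\ge3$ and $1\le m<n(n-1)/2$. Suppose that $(f,g,k,R)$ solves (3) and that $(-F,k)$ is generic. Let $V$ be a domain with $0\in V\subset W_0$. Suppose that a smooth $(\tilde f,\tilde g,\tilde k)$ with $m$ inputs solves (3) on $V$ with the same $R$, and that $\tilde k(0)=0$ and $\tilde g\not\equiv0$. Then
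$$(\tilde f,\tilde g,\tilde k)=(cf,\ \sqrt c\,gU^\top,\ \sqrt c\,Uk)\quad\text{on }V \tag{5}$$
for some $c>0$ and orthogonal $U$.

*Proof.* Theorem III.1 gives $\tilde F=cF$ and $\tilde k=\sqrt c\,Uk$. Substitute in (4), and note that $\tilde g\not\equiv0$ excludes $c=0$. ∎

The substitution $\tilde x(t)=x(ct)$, $\tilde u(t)=\sqrt c\,Uu(ct)$ matches the trajectories of the two systems and preserves $L_2$ distances between inputs. Hence $R$, although it refers to a single feedback, determines the incremental controllability function of [1] over trajectories in $V$ for all nominal inputs, up to this substitution.

**Corollary IV.2.** Let $m\ge\max\{1,n(n-1)/2\}$, and let $R\succ0$ be analytic near the origin. Let $A$ be Hurwitz, and let $R(0)^{-1}$ be the controllability Gramian of $(A,B)$, $B\in\mathbb R^{n\times m}$. Then infinitely many analytic germs $(f,g,k)$, no two related by (5), solve (3) with this $R$, with $(-F,k)$ admissible and with linearization $(A,B)$.

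*Proof.* Put $R_0=R(0)$. Apply Theorem III.4 to $R$ and the pair $(R_0^{-1}A^\top R_0,\ B^\top R_0)$ to obtain $(-F,k)$, and use (4). Then $g(0)=B$ and $\partial f(0)=-R_0^{-1}A^\top R_0-BB^\top R_0=A$. Systems related by (5) have equivalent pairs $(-F,k)$, and these have the same $E_{i\mathcal O}$. ∎

## V. Example

Genericity cannot be dropped from Theorem III.1. Let $S$ be skew-symmetric and $a\in\mathbb R^n$, with $S-\frac12aa^\top$ Hurwitz. For a smooth $\psi$ with $\psi(0)=\psi'(0)=0$, put
$$h=a^\top x+\psi(x_1),\qquad f=\Big(S-\tfrac12aa^\top\Big)x-a\,\psi(x_1)-\frac{e_1}2\int_0^{x_1}\psi'(\tau)^2d\tau. \tag{6}$$
Differentiation gives $\partial f+\partial^\top f=-dh\,dh^\top$, so $Q=I$ for every $\psi$.

For $\psi=0$, we have $E_{i\mathcal O}(x,0)=|x|^2/2$. For other $\psi$, this identity would require
$$0=2x^\top f+h^2=\psi(x_1)^2-x_1\int_0^{x_1}\psi'(\tau)^2d\tau ,$$
which by the Cauchy–Schwarz inequality forces $\psi=0$. Thus the incremental function distinguishes these systems from the linear one, while the differential function does not.

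The example in [1, Section V] is of this kind. Its pair $(-F,k)$ is (6) with $n=2$, $a=(1,1)^\top$, $S_{12}=1/2$, and $\psi=x_1^2/2$. This explains why its Gramian is constant.

## VI. Conclusion

With fewer than $n(n-1)/2$ outputs, the differential observability function of a generic admissible system locally carries as much information as the system itself, up to equivalence. With at least that many, it determines neither the incremental function nor the linearization of an analytic system near its equilibrium. Our proof does not produce $\Pi$ explicitly and gives no reconstruction algorithm. Sensitivity to errors in $Q$, and a smooth version of Theorem III.4, remain to be studied.

## Appendix

For a metric $Q$, let $\Gamma_{ij}\in\mathbb R^n$ be the vectors of Christoffel symbols. Write
$$(\nabla\odot\eta)_{ij}:=\partial_i\eta_j+\partial_j\eta_i-2\Gamma_{ij}^\top\eta,\qquad (\nabla^2\phi)_{ij}:=\partial_i\partial_j\phi-\Gamma_{ij}^\top d\phi,$$
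and $H_\alpha:=\nabla^2h_\alpha$. We write $\partial\odot\eta$ when the Christoffel terms are omitted.

Since $L_XQ=\nabla\odot(QX)$, the derivative of $\mathcal L$ with respect to $(f,h)$ in the direction $(X,\psi)$ is
$$D(\eta,\psi):=\nabla\odot\eta-2\sum_\alpha\psi_\alpha H_\alpha,\qquad \eta:=QX+\sum_\alpha\psi_\alpha\,dh_\alpha. \tag{7}$$
Its leading part at $0$ is $D_0(\eta,\psi):=\partial\odot\eta-2\sum_\alpha\psi_\alpha H_\alpha(0)$.

### A. Proof of Theorem III.1

We first study (2) at a point where $f\ne0$, translated to $0$. We then show that the Gramians of generic systems satisfy the conditions found.

#### 1) Jets of solutions

Let $Z_r$ be the set of triples $z=(Q,f,h)$ with entries in $P_r$ such that $Q$ is symmetric, $f(0)\ne0$, and $\mathcal L(Q,f,h)=O(|x|^r)$.

The leading part of $L_f$ is the derivative in the direction $f(0)$, which maps homogeneous polynomials of each degree onto those of the preceding degree. Hence the equations defining $Z_r$ have full rank in $Q$, and $Z_r$ is an affine bundle over the pairs $(f,h)$. It is a smooth irreducible variety of dimension
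$$d_r=(n+p)N_r+sM_r .$$
On the dense part where $f_1(0)\ne0$, the coefficients of $f$, $h$, and $Q|_{x_1=0}$ are free coordinates. The other coefficients are rational functions of them.

We call a property of $z\in Z_r$ *typical* if it holds whenever $Q(0)\succ0$ and some polynomial, not identically zero on $Z_r$, is nonzero at $z$. Finite conjunctions of typical properties are typical. Truncation of jets is surjective, so a typical property stays typical when $r$ is increased.

#### 2) The Hessians of the outputs

**Lemma A.1.** For some $r$, the following is typical. The matrices $H_\alpha(0)$ are independent, and for every $\tilde z=(Q,\tilde f,\tilde h)\in Z_r$ with the same $Q$, each $\nabla^2\tilde h_\beta(0)$ lies in their span.

*Proof.* For a complex space $\mathcal H$ of symmetric matrices, let
$$\mathcal I(\mathcal H):=\{([\xi],[\eta])\in\mathbb P^{n-1}\times\mathbb P^{n-1}:\ \xi\odot\eta\in\mathcal H\}.$$
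If $\dim\mathcal H=p$, this set is cut out by $s-p\ge n+1$ members of a linear system without base points. For $\mathcal H$ in a nonempty Zariski open set, therefore, $\dim\mathcal I(\mathcal H)\le n-3$.

The matrices $H_\alpha(0)$ take arbitrary values on $Z_r$, as one sees by choosing $\partial h(0)=0$. Typically, then, they are independent and their span $\mathcal H$ satisfies this bound.

Let $\rho(Q,f,h):=Q$, and let $Y$ be the complex Zariski closure of $\rho(Z_r)$. Typically, $\rho(z)$ is a smooth point of $Y$. Denote by $\mathcal T(z)$ the image of the differential of $\rho$ at $z$. Both $\mathcal T(z)$ and $\mathcal T(\tilde z)$ lie in the tangent space of $Y$ at $\rho(z)=\rho(\tilde z)$, so
$$\dim(\mathcal T(z)+\mathcal T(\tilde z))\le d_r. \tag{8}$$

By (7), $\mathcal T(z)$ consists of the $q$ such that $L_fq+D(\eta,\psi)=O(|x|^r)$ for some $(\eta,\psi)$. Let $\eta$ and $\psi$ be homogeneous of degrees $d+1$ and $d$, where $1\le d\le r$. Put $q_d=D_0(\eta,\psi)$ and $v=f(0)$. Since $\partial_v$ commutes with $D_0$,
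$$L_fq_d+D(-\partial_v\eta,-\partial_v\psi)=O(|x|^d).$$
By surjectivity of $\partial_v$, the remainder can be removed up to degree $r-1$ by adding terms of degrees $d+1,\dots,r$ to $q_d$. Thus $\mathcal T(z)$ contains an element of the form $q_d+O(|x|^{d+1})$. The same argument applies to $\tilde z$.

Suppose that $\tilde H:=\nabla^2\tilde h_\beta(0)\notin\mathcal H$, and consider the constant coefficient operator
$$D_1(\eta,\psi,\psi'):=D_0(\eta,\psi)-2\psi'\tilde H .$$
We claim that its symbol is injective for some $\xi\in\mathbb C^n$. Otherwise, $\mathcal I(\mathcal H+\mathbb C\tilde H)$ would project onto the first factor and have dimension at least $n-1$. Its hyperplane section $\mathcal I(\mathcal H)$ would then have dimension at least $n-2$, contrary to the choice of $\mathcal H$.

Hence some minor $\chi(\xi)$ of order $n+p+1$ of the symbol is a nonzero form of degree $n$. By Cramer's rule, $\chi(\partial)$ annihilates every component of an element of $\ker D_1$. Moreover, $\chi(\partial)$ maps homogeneous polynomials of degree $d$ onto those of degree $d-n$, because its transpose is multiplication by $\chi$. For $d\ge n$, the image of $D_1$ in degree $d$ thus has dimension at least $(n+p+1)M_{d-n}$.

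Each nonzero element of this image is the leading term of an element of $\mathcal T(z)+\mathcal T(\tilde z)$. Summation over $d$ gives
$$\dim(\mathcal T(z)+\mathcal T(\tilde z))\ge(n+p+1)N_{r-n}.$$
Since $N_r\sim r^n/n!$ and $M_r=O(r^{n-1})$, this contradicts (8) for a large $r$ depending only on $n$ and $p$. ∎

#### 3) Two rank conditions

Define the vector spaces
$$\mathcal R_j:=\Big\{(\phi,\psi)\in P_{j+2}\times P_j^p:\ \nabla^2\phi-\sum_\alpha\psi_\alpha H_\alpha=O(|x|^{j+1})\Big\},$$
$$\mathcal S_j:=\big\{(X,G)\in P_{j+1}^n\times\mathrm{Sym}_p(\mathbb R):\ L_XQ+\partial^\top h\,G\,\partial h=O(|x|^{j+1})\big\}.$$
For $z\in Z_r$ with $r\ge j+2$, the first contains the jets of $(b+\gamma^\top h,\gamma)$ for constant $b\in\mathbb R$ and $\gamma\in\mathbb R^p$. The second contains the jet of $(f,I)$. So their dimensions are at least $p+1$ and $1$.

Both spaces are kernels of matrices that depend rationally on $z$. To prove that a lower bound is typically attained, it suffices to attain it at one point of $Z_r$.

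It even suffices to attain it at an analytic pair $(Q^0,h)$ in which $Q^0\succ0$ does not depend on some coordinate $x_i$. Indeed,
$$Q^\varepsilon:=Q^0-\varepsilon^2\int_0^{x_i}\partial^\top h\,\partial h\,dx_i$$
satisfies $\mathcal L(Q^\varepsilon,e_i,\varepsilon h)=0$. The dimensions are unchanged when $h$ is multiplied by $\varepsilon\ne0$, and they are upper semicontinuous in the jet of $Q$.

**Lemma A.2.** For some $j\ge1$, typically $\dim\mathcal R_j=p+1$.

*Proof.* Take $Q^0=e^{2x_1}I$. Then $\nabla^2\phi=\nu(\partial)\phi$, where
$$\nu(a):=aa^\top-e_1\odot a+a_1I .$$
For $i,i'\ge2$, the entries are
$$\nu_{11}=a_1(a_1-1),\qquad \nu_{1i}=(a_1-1)a_i,\qquad \nu_{ii'}=a_ia_{i'}+a_1\delta_{ii'} .$$
They are linearly independent polynomials. Since $n\ge3$, their only common complex zero is $a=0$, and $\partial\nu(0)$ is injective.

The ratios $\nu_{1i}/\nu_{11}=a_i/a_1$ and $\nu_{23}\nu_{11}/(\nu_{12}\nu_{13})=a_1/(a_1-1)$ recover a general $a$ from $[\nu(a)]$. So $[\nu]$ is an immersion at a general $a$, and no other point has the same image. The closure $Y'\subset\mathbb P^{s-1}$ of its image is irreducible, has dimension $n$, and lies in no hyperplane.

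We use the trisecant lemma [15, Proposition 2.6]: if an irreducible complex projective variety lies in no hyperplane and has codimension at least $p$, then the span of $p$ general points on it meets it only in those points. It applies because $s-1-n\ge p$.

Choose general real $a^1,\dots,a^p$, and put $h_\alpha=\exp(x^\top a^\alpha)$ and $\Lambda=\mathrm{span}_{\mathbb C}\{\nu(a^\alpha)\}$. Let $J$ be the ideal generated by the homogenizations of the quadratic polynomials $\langle\omega,\nu(a)\rangle$, where $\omega$ annihilates $\Lambda$. We claim that $J$ defines the reduced set $\{0,a^1,\dots,a^p\}$ in $\mathbb P^n$.

- By the trisecant lemma, there are no other affine zeros.
- A zero at infinity would give $aa^\top\in\Lambda$ with $a\neq0$. A nonzero tangent vector $w$ at $0$ would give $\partial\nu(0)w\in\Lambda$. The points $[aa^\top]$ and $[\partial\nu(0)w]$ are limits of values of $[\nu]$, and they form subvarieties of $Y'$ of dimension $n-1$. The general points $[\nu(a^\alpha)]$ avoid these subvarieties, so the trisecant lemma excludes both cases.
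- At $a^\alpha$, the space $\mathbb C\nu(a^\alpha)+\operatorname{im}\partial\nu(a^\alpha)$ has dimension $n+1$. The other $p-1$ general vectors $\nu(a^\beta)$ are independent modulo this space, since $n+p\le s$. Hence $\partial\nu(a^\alpha)w\in\Lambda$ implies $w=0$.

The claim follows, so the Hilbert function of $J$ equals $p+1$ in all large degrees.

Finally, $H_\alpha=h_\alpha\nu(a^\alpha)$. Thus $\mathcal R_j$ is isomorphic to the space of $\phi\in P_{j+2}$ with $\langle\omega,\nu(\partial)\rangle\phi=O(|x|^{j+1})$ for all such $\omega$. Under the pairing $(q,\phi)\mapsto q(\partial)\phi(0)$, this is the annihilator of $\sum_\omega P_j\langle\omega,\nu\rangle$. Its dimension is the Hilbert function of $J$ in degree $j+2$. ∎

**Lemma A.3.** For some $j$, typically $\dim\mathcal S_j=1$.

*Proof.* Take $Q^0=e^{2u}I$ with $u=\sum_{i\ge2}(i\,x_i^2/2+x_i^3/6)$. Its Schouten endomorphism is
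$$e^{-2u}\big(-\partial^2u+du\,du^\top-\tfrac12|du|^2I\big)=-\operatorname{diag}(0,2+x_2,\dots,n+x_n)+O(|x|^2).$$
Its eigenvalues are simple near $0$ and independent of $x_1$, and $n-1$ of them have independent differentials.

A formal power series solution $X$ of $L_XQ^0=0$ annihilates these curvature invariants, so $X=\phi e_1$. Then $d\phi\odot Q^0e_1=0$, and $\phi$ is constant.

Let $\mathcal K_j:=\{X\in P_{j+1}^n:L_XQ^0=O(|x|^{j+1})\}$. The truncations $\mathcal K_{j+1}\to\mathcal K_j$ are injective, because $\partial\odot X=0$ has no nonzero homogeneous solution of degree at least two. They are therefore bijective from some $j_0$ on. Elements of $\mathcal K_j$ then extend to formal solutions, so $\mathcal K_j=\mathbb Re_1$ for $j\ge j_0$.

Put $h_\alpha=(x_1x_2)^{m_\alpha}$ with $m_\alpha=2^\alpha(j_0+1)$, and let $j\ge4m_p$. Suppose that $(X,G)\in\mathcal S_j$ with $G\ne0$. The sums $m_\alpha+m_\beta$, $\alpha\le\beta$, are distinct. Hence the leading term of $\partial^\top h\,G\,\partial h$ is a nonzero multiple of $dv\,dv^\top$, where $v=(x_1x_2)^\mu$ and $\mu=(m_\alpha+m_\beta)/2$ for some $\alpha,\beta$. Its degree $d=4\mu-2$ satisfies $j_0<d\le j$.

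Since $\mathcal K_{d-1}=\mathbb Re_1$, the field $X$ is a constant multiple of $e_1$ up to $O(|x|^{d+1})$. Comparing terms of degree $d$ shows that $dv\,dv^\top=\partial\odot\eta$ for some $\eta$.

Every matrix $\sigma=\partial\odot\eta$ satisfies Saint-Venant's identity
$$\partial_2^2\sigma_{11}+\partial_1^2\sigma_{22}-2\partial_1\partial_2\sigma_{12}=0 .$$
For $\sigma=dv\,dv^\top$, the left side is $2\mu^2(2\mu-1)(x_1x_2)^{2\mu-2}\neq0$. Thus $G=0$, and $\mathcal S_j=\mathbb R(e_1,0)$. ∎

Fix $r$ and a polynomial $\Delta$, not identically zero on $Z_r$, whose nonvanishing together with $Q(0)\succ0$ implies the properties in all three lemmas. For an admissible system with Gramian $Q$, let $\Delta(x)$ be its value at the $r$-jet of $(Q,f,h)$ at $x$.

#### 4) Gramians reach the typical jets

The Gramian is one particular solution of (2), selected by its regularity at the equilibrium. We must check that it is not confined to the zero set of $\Delta$.

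**Lemma A.4.** There is an admissible polynomial system for which $\Delta(x)$ has a nonzero Taylor coefficient at the origin.

*Proof.* Choose $(Q^*,f^*,h^*)\in Z_r$ with $\Delta\ne0$ and $f_1^*(0)\ne0$. Choose an observable pair $(C,A)$ with $A$ Hurwitz, and put $x_*=A^{-1}f^*(0)$.

Modify $Ax$ in a small ball around $x_*$ to obtain a smooth $f$ with jet $f^*$ at $x_*$. The modification is uniformly small, so a strict quadratic Lyapunov function for $A$ remains one for $f$.

Let $\Sigma$ be a small disc around $x_*$ in the hyperplane $x_1=x_{*1}$. It is transverse to $f$, and the Lyapunov function prevents trajectories from returning to it. Thus $(t,\zeta)\mapsto\varphi(t,\zeta)$, with $t\geq 0$ and $\zeta\in\Sigma$, defines coordinates $w=(t,\zeta)$ in which the flow is a translation. Choose a smooth $h$ that has jet $h^*$ at $x_*$, equals $Cx$ near the origin, and vanishes on the box $1<t<2$.

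Adding to $h_1$ a function $\psi$ compactly supported in this box preserves the jets of $f$ and $h$ at $x_*$. In the coordinates $w$, it adds to the matrix $Q$ along $\Sigma$ the term
$$\Theta(\psi)(\zeta):=\int d\psi\,d\psi^\top(t,\zeta)\,dt .$$

For any open subinterval of $(1,2)$, the $r$-jets at $x_*$ of the $\Theta(\psi)$, with $\psi$ supported over that subinterval, span all $r$-jets of symmetric $n\times n$ matrix functions on $\Sigma$. Indeed, by polarization their span contains the jets of $\int d\psi\odot d\phi\,dt$. Here $\phi$ can be any smooth function, since it can be cut off outside the support of $\psi$. Now use
$$d(\psi w_i)\odot dw_{i'}+d(\psi w_{i'})\odot dw_i-d\psi\odot d(w_iw_{i'})=2\psi\,dw_i\odot dw_{i'} .$$

We can therefore choose $\psi_1,\psi_2,\dots$ successively, over disjoint intervals, so that the jets of the $\Theta(\psi_i)$ form a basis. Since
$$\Theta\Big(\sum_i\sqrt{c_i}\,\psi_i\Big)=\sum_i c_i\Theta(\psi_i),\qquad c_i>0,$$
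the attainable jets of $Q$ along $\Sigma$ contain an open set.

With $(f^*,h^*)$ fixed, these jets are the remaining free coordinates on $Z_r$, and $\Delta$ is a nonzero polynomial in them. Hence some smooth admissible system has $\Delta(x_*)\neq0$.

Approximate this system in $C^{r+2}$, on a compact sublevel set of the Lyapunov function with $x_*$ in its interior, by polynomials vanishing at the origin. The exponential decay of the derivatives of the flow is uniform under small perturbations, so $\Delta(x_*)\ne0$ persists. For the polynomial system, $\Delta(x)$ is analytic on the connected set $W$ and is not identically zero. This proves the lemma. ∎

#### 5) Completion of the proof

By Section II, the Taylor coefficient in Lemma A.4 is a nonzero rational function of a finite jet of $(f,h)$ at the origin. Let $\Pi$ be the product of its numerator and a nonzero polynomial whose nonvanishing makes the $p$-jets of $dh_1,\dots,dh_p$ at the origin independent.

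If $\Pi\ne0$, there is a neighborhood $W_0$ of the origin such that

- $\{x:\Delta(x)\ne0\}$ is dense in $W_0$, because some derivative of $\Delta(x)$ has no zero there;
- at each point of $W_0$, the jets of some finite order of $dh_1,\dots,dh_p$ are independent.

For analytic systems, both properties hold on $W$ by the identity theorem.

Let $(\tilde f,\tilde h)$ be as in the theorem, and put $V':=\{x\in V\setminus\{0\}:\Delta(x)\neq0\}$. Note that $f\neq0$ on $V'$.

At points of $V'$ where $\tilde f\ne0$, Lemma A.1 puts each $\nabla^2\tilde h_\beta$ in the span of the $H_\alpha$. On open sets where $\tilde f=0$, equation (2) gives $\partial\tilde h=0$. By continuity and independence of the $H_\alpha$, we obtain
$$\nabla^2\tilde h_\beta=\sum_\alpha T_{\beta\alpha}H_\alpha\quad\text{on }V'$$
with a smooth matrix $T(x)$.

Lemma A.2, applied at each point of $V'$, gives $\partial T=0$ and $\partial\tilde h=T\partial h$. Hence the jet of $(\tilde f,T^\top T)$ belongs to $\mathcal S_j$. Lemma A.3 gives $T^\top T=cI$ and $\tilde f=cf$, with $c$ locally constant on $V'$.

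Near any point of $V$, the relation between finite jets of $\partial\tilde h$ and $\partial h$ expresses $T$ as the restriction of a smooth matrix function. Its derivative vanishes on the dense set $V'$. As $V$ is connected, $T$ and $c$ are constant. The identities extend to $V$ by continuity, and $T=\sqrt c\,U$ for an orthogonal $U$. ∎

### B. Proof of Theorem III.4

After a linear change of coordinates, assume $Q(0)=I$. Put $K:=n+2$, and write $H_{ij}\in\mathbb R^p$ for the vector of the $(i,j)$ entries of $H_1,\dots,H_p$.

#### 1) An approximate solution

Choose $v_1,\dots,v_p\in\mathbb R^{n-1}\times\{0\}$ so that the matrices $v_\alpha v_\alpha^\top$ span the symmetric $(n-1)\times(n-1)$ matrices. This is possible because $p\ge n(n-1)/2$. With $C_\alpha$ denoting the rows of $C$, set
$$h^\flat_\alpha=C_\alpha x+\tfrac12(v_\alpha^\top x)^2,\qquad f^\flat=Ax-\sum_\alpha\Big(\tfrac12C_\alpha^\top(v_\alpha^\top x)^2+\tfrac16v_\alpha(v_\alpha^\top x)^3\Big).$$
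Then $\mathcal L(I,f^\flat,h^\flat)=0$ and $H_\alpha=v_\alpha v_\alpha^\top$.

For $(X,\psi)$ with terms of degrees $2,\dots,K$, consider the terms of degrees $1,\dots,K-1$ of
$$\mathcal L\big(Q(\varepsilon\,\cdot),\,f^\flat+X,\,h^\flat+\psi\big).$$
The constant term vanishes. At $(\varepsilon,X,\psi)=0$, the derivative with respect to $(X,\psi)$ is $D_0$, by (7).

This derivative is onto. In degree one, $\partial\odot\eta$ alone is onto. In degree $d\ge2$, match the $(n,n)$ entry by $\eta_n$ and the $(i,n)$ entries by $\eta_i$, integrating in $x_n$. Then match the remaining entries by $\psi$.

The implicit function theorem gives, for a small $\varepsilon>0$, a solution $(f,h)$ with $(X,\psi)$ small. The rescaled pair $(f^0,h^0)(x):=\varepsilon\,(f,h)(x/\varepsilon)$ has linearization $(A,C)$ and satisfies
$$\mathcal L(Q,f^0,h^0)=O(|x|^K),\qquad H_{ij}(0),\ 1\le i\le j<n,\ \text{are independent}. \tag{9}$$

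#### 2) Exact solutions

We use the unknown $w=(\pi,h)$ with $\pi=Qf$, and put $w^0=(Qf^0,h^0)$. Then
$$\mathcal L_{ij}=\partial_i\pi_j+\partial_j\pi_i-2\Gamma_{ij}^\top\pi+\partial_ih^\top\partial_jh .$$
Let $S_l:=\{x_{l+1}=\dots=x_n=0\}$. On the line $S_1$, prescribe
$$h=h^0+\theta x_1^Ke_1,\qquad \pi_i=\pi_i^0\quad(i\ge2), \tag{10}$$
and solve the linear differential equation $\mathcal L_{11}=0$ for $\pi_1$, with $\pi_1(0)=0$. Then $w-w^0=O(|x|^K)$ on $S_1$.

We extend $w$ one dimension at a time, following Janet [8]. Suppose that an analytic $w$ on $S_{l-1}$ satisfies $\mathcal L_{ij}=0$ for $i,j<l$, and that $\bar w:=w-w^0=O(|x|^\mu)$ there, with $4\le\mu\le K$. Write $t=x_l$ and $\zeta=(x_1,\dots,x_{l-1})$. For $i\le j<l$, define
$$\mathcal C_{ij}:=\partial_i\mathcal L_{lj}+\partial_j\mathcal L_{li}-\partial_t\mathcal L_{ij}.$$
Explicitly,
$$\mathcal C_{ij}=2\partial_i\partial_j\pi_l+2\partial_th^\top\partial_i\partial_jh+2\partial_t(\Gamma_{ij}^\top\pi)-2\partial_i(\Gamma_{lj}^\top\pi)-2\partial_j(\Gamma_{li}^\top\pi).$$

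The vector $\mathcal F:=(\mathcal L_{ll},\mathcal L_{li},\mathcal C_{ij})$ involves only $x$, $\partial_tw$, and $\zeta$-derivatives of $w$ of order at most two. Its Jacobian with respect to $\partial_tw$, at the jet of $w^0$ at the origin, is
$$(\dot\pi,\dot h)\mapsto\big(2\eta_l,\ \eta_i,\ 2\Gamma_{ij}^\top\eta+2H_{ij}^\top\dot h\big),\qquad \eta=\dot\pi+C^\top\dot h .$$
By (9), it is onto. Choose a subspace of $\mathbb R^{n+p}$ on which it is bijective. We seek
$$w=w^0+\bar w(\zeta)+v(t,\zeta),$$
with $v$ taking values in this subspace and $v(0,\zeta)=0$.

By the implicit function theorem, the condition $\mathcal F=0$ at $t=0$ determines an analytic $\partial_tv(0,\zeta)=O(|\zeta|^{\mu-2})$. Next, impose
$$\partial_t\mathcal L_{ll}=0,\qquad\partial_t\mathcal L_{li}=0,\qquad\partial_t\mathcal C_{ij}-\partial_i\partial_j\mathcal L_{ll}=0. \tag{11}$$
The third derivatives of $w$ cancel in the last equation. So (11) is of second order, and the coefficient of $\partial_t^2w$ is the Jacobian of $\mathcal F$ with respect to $\partial_tw$. We can solve (11) for $\partial_t^2v$, and the Cauchy–Kovalevskaya theorem gives an analytic solution.

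The right side of the solved equation is $O(|x|^{\mu-2})$ at $v=0$. Induction on the number of $t$-derivatives shows that all derivatives of $v$ of total order at most $\mu-2$ vanish at the origin. Thus $w-w^0=O(|x|^{\mu-1})$ on $S_l$.

By (11) and $\mathcal F|_{t=0}=0$, we obtain successively $\mathcal L_{ll}=\mathcal L_{li}=0$, $\mathcal C_{ij}=0$, and $\partial_t\mathcal L_{ij}=0$. Hence $\mathcal L_{ij}=0$ on $S_l$ for all $i,j\le l$.

Starting from $\mu=K=n+2$, the $n-1$ extensions yield an analytic solution $(f^\theta,h^\theta)$ of (2) that agrees with $(f^0,h^0)$ to second order. Its linearization is $(A,C)$, which is observable because its Gramian $Q(0)$ is positive definite. The system is therefore admissible, and its Gramian is $Q$ by uniqueness.

#### 3) The incremental functions differ

Suppose that three values of $\theta$ give the same germ $E(x):=E_{i\mathcal O}(x,0)=\frac12|x|^2+O(|x|^3)$. For these values,
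$$(Q^{-1}dE)^\top\pi^\theta=-\tfrac12|h^\theta|^2. \tag{12}$$
On $S_1$, both sides are polynomials of degree at most two in $\theta$, by (10). Their coefficients must therefore agree.

The coefficient of $\theta^2$ in $\pi^\theta$ is $\beta(x_1)e_1$, where
$$2\beta'-2(\Gamma_{11})_1\,\beta+K^2x_1^{2K-2}=0,\qquad\beta(0)=0 .$$
Thus $\beta=-\frac{K^2}{2(2K-1)}x_1^{2K-1}+O(x_1^{2K})$. The coefficient of $\theta^2$ in (12) reads
$$(x_1+O(x_1^2))\,\beta=-\tfrac12x_1^{2K}.$$
This forces $K^2=2K-1$, which is impossible since $K\ge3$. ∎

## References

[1] Y. Kawano, B. Besselink, and J. M. A. Scherpen, "On differential controllability and observability functions," arXiv:2504.03250, 2025.

[2] J. M. A. Scherpen, "Balancing for nonlinear systems," *Systems & Control Letters*, vol. 21, 1993.

[3] B. Besselink, N. van de Wouw, J. M. A. Scherpen, and H. Nijmeijer, "Model reduction for nonlinear systems by incremental balanced truncation," *IEEE Trans. Automatic Control*, vol. 59, 2014.

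[4] Y. Kawano and J. M. A. Scherpen, "Model reduction by differential balancing based on nonlinear Hankel operators," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[5] Y. Kawano and J. M. A. Scherpen, "Empirical differential Gramians for nonlinear model reduction," *Automatica*, vol. 127, 2021.

[6] A. van der Schaft, "A geometric approach to differential Hamiltonian systems and differential Riccati equations," arXiv:1504.02289, 2015.

[7] H. J. Sussmann, "Existence and uniqueness of minimal realizations of nonlinear systems," *Math. Systems Theory*, vol. 10, 1977.

[8] M. Janet, "Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien," *Ann. Soc. Polon. Math.*, vol. 5, 1926.

[9] É. Cartan, "Sur la possibilité de plonger un espace riemannien donné dans un espace euclidien," *Ann. Soc. Polon. Math.*, vol. 6, 1927.

[10] C. B. Allendoerfer, "Rigidity for spaces of class greater than one," *Amer. J. Math.*, vol. 61, 1939.

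[11] E. Berger, R. Bryant, and P. Griffiths, "The Gauss equations and rigidity of isometric embeddings," *Duke Math. J.*, vol. 50, 1983.

[12] J. Nash, "The imbedding problem for Riemannian manifolds," *Ann. of Math.*, vol. 63, 1956.

[13] M. Lewicka, "The Monge–Ampère system: convex integration in arbitrary dimension and codimension," arXiv:2210.04363, 2022.

[14] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[15] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.
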